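\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Hs}{\mathcal H}
\newcommand{\SH}{\mathcal S_H}
\newcommand{\trans}{^{\rm T}}

\title{Pursuing Sources of Heterogeneity with Discrete Predictors in Analytic Mixture Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneity pursuit asks which predictors act differently in different latent clusters. When the predictors are genotypes or indicators, a mixture regression need not be identifiable. We show that the loss caused by discreteness is confined to a number of predictors that does not grow with the dimension $p$. We assume a fixed bound on the number of clusters, bounded linear predictors, an analytic outcome family, and a conditional independence condition on the design. This covers normal, logistic, probit, Poisson and negative binomial components, with constant or softmax mixing probabilities. If two such models are within $\delta$ on the design, then around most design points they are within $O(\delta)$ along continuous changes of all but boundedly many predictors. No separation is needed. Consequently, the sources of heterogeneity are identified up to boundedly many errors if and only if heterogeneity is identified with one continuous predictor. In that case, a regularized estimator for $s$-sparse models makes boundedly many errors at signal strength of order $\{s\log(np)/n\}^{\gamma/2}$, where $\gamma$ is the exponent of the one-predictor problem. The power of $n$ is optimal for binomial and Poisson outcomes. With constant mixing probabilities and clusters that differ in enough predictors, we obtain exact recovery for normal, Poisson, logistic and probit mixtures, even from one binary response per subject. The proofs rest on a sharp anti-concentration inequality for the boundaries of o-minimal sets.
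\end{abstract}

\section{Introduction}

A finite mixture regression describes a population in which the relation between an outcome $y$ and predictors $x$ changes from one latent cluster to another. Regularized versions select the relevant predictors \citep{khalili,stadler}. \citet{li} posed the finer question of which predictors have effects that differ across clusters, and called these the \emph{sources of heterogeneity}. They proved selection consistency for a local maximizer of a penalized likelihood, assuming a normal outcome, a fixed number of predictors, identifiability and a nonsingular information matrix. They left binomial outcomes, Poisson outcomes and growing dimension open.

The identifiability assumption is delicate in their motivating field, where a predictor is a genotype with three values. The classical sufficient condition for normal mixtures with $m$ clusters is that the design cannot be covered by $m$ hyperplanes \citep{hennig}. One binary predictor violates it for $m\ge2$, and one genotype for $m\ge3$. A binary outcome adds a second obstacle, since its law at a design point is a single number \citep{follmann}. It is therefore unclear whether heterogeneity pursuit has a well-defined target in such studies.

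Several lines of work bear on this question. \citet{auder} identify mixtures of binary regressions with the help of continuous predictors. \citet{do} prove inverse bounds for general outcome families, under an identifiability condition on the design and with constants that depend on the true model. For linear random coefficient models, \citet{hermann} show that three values per predictor identify the coefficient covariance matrix and that two do not. Kruskal-type theorems and their stable versions \citep{lovitz,gordon} apply to sums of a few product tensors. The characteristic function of a normal mixture regression has this form on a grid, but the success probability of a probit or logistic mixture in general does not.

In this paper we prove an interpolation theorem that needs no product structure. Suppose that the outcome family is analytic, the linear predictors are bounded, and the design splits into boundedly many conditionally independent classes of nondegenerate predictors. Then in any comparison of two $m$-cluster models, all but a bounded number of predictors may be treated locally as continuous, at the price of a constant factor. The constants depend neither on $p$ nor on the two models, so clusters may coalesce and weights may vanish. Because the bound is linear, it preserves the exponents of inverse inequalities. This reduces heterogeneity pursuit, up to boundedly many errors, to a problem with one continuous predictor. We also show that some errors are unavoidable in general, and that they disappear for the usual families with constant weights when the clusters differ in enough predictors.

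The main step is geometric. The linear predictors of the two models form a random sum of vectors in a space of fixed dimension, and we show that this sum rarely falls near the boundary of a set of bounded complexity. \citet{fox} proved that a random signed sum of $p$ nonzero vectors lies in an o-minimal set without line segments with probability at most $p^{-1/2+o(1)}$. \citet{greb} sharpened this for semialgebraic sets by counting lattice points. We need to control neighborhoods of arbitrary o-minimal boundaries, for vectors of very different sizes. Our inequality does so, and it also removes the $o(1)$ above. Its proof combines three known tools: the normalization of \citet{tyler} and \citet{forster}, the decomposition of \citet{kurdyka}, and the chain argument of \citet{erdos}. Setting aside a few influential coordinates is an idea familiar from polynomial threshold functions \citep{dstw}.

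\section{Heterogeneity Pursuit with Discrete Predictors}

\subsection{An Overview of the Model}

Let $g(y\mid\eta,\sigma)$ be a density with respect to a measure $\nu$ on $\R$. The linear predictor $\eta$ ranges over a compact interval $J$ of length $|J|>0$. The dispersion $\sigma$ ranges over a compact interval $J'\subset(0,\infty)$, with $J'=\{1\}$ if the family has no dispersion parameter. Predictors are scaled to $[0,1]$, so a genotype takes the values $0,1/2,1$. Fix $m\ge2$ and $R\ge0$, and consider
\begin{equation}\label{eq:model}
f_G(y\mid x)=\sum_{j=1}^m
\frac{\pi_j\exp(\lambda_j\trans x)}{\sum_{l}\pi_l\exp(\lambda_l\trans x)}\;
g(y\mid a_j+b_j\trans x,\sigma_j).
\end{equation}
Let $\M_p$ be the set of $G=(\pi_j,a_j,b_j,\lambda_j,\sigma_j)_{j\le m}$ such that $\pi$ is a probability vector, $\sigma_j\in J'$, $\|\lambda_j\|_1\le R$, and $a_j+b_j\trans x\in J$ for all $x\in[0,1]^p$. Zero weights and repeated components are allowed. Taking $R=0$ gives constant mixing probabilities. The distance that the data can detect is
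\[
D(G,G')=E\,\|f_G(\cdot\mid x)-f_{G'}(\cdot\mid x)\|_1 ,
\]
where the expectation is over the design. The law of the design need not be known.

\subsection{Sources of Heterogeneity under a Discrete Design}

\citet{li} compare clusters either through the raw effects $\phi_{jk}=b_{jk}$ or through the scaled effects $\phi_{jk}=b_{jk}/\sigma_j$. Fix either choice; our results hold for both.

\begin{definition}
The heterogeneity of predictor $k$ is
$h_k(G)=\min_{t\in\R}\{\sum_j\pi_j(\phi_{jk}-t)^2\}^{1/2}$.
The set of sources of heterogeneity is $\SH(G)=\{k:h_k(G)>0\}$.
\end{definition}

On a binary design this set is not identified, whatever the outcome family.

\begin{proposition}\label{prop:hidden}
Let all predictors be binary and $p\ge2m-2$. There are $G,G'\in\M_p$ with constant weights and $D(G,G')=0$ such that $\SH(G)$ and $\SH(G')$ are disjoint sets of size $m-1$.
\end{proposition}

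\begin{proof}
Put $P_j(x)=(j-1)(1-x_{j-1})+\sum_{k=j}^{m-1}x_k$, where the first term is zero for $j=1$. For binary $x$, the values $P_1(x),\ldots,P_m(x)$ are a permutation of $0,\ldots,m-1$. This follows by induction on $m$: the last predictor either places cluster $m$ above the others, or raises them all by one and places it at zero. Take equal weights, equal dispersions and linear predictors $\min J+|J|P_j(x)/m$. Then $y$ is independent of $x$, although predictors $1,\ldots,m-1$ are sources. Build $G'$ in the same way from $m-1$ other predictors.
\end{proof}

The best one can hope for in general is thus a number of errors that stays bounded as $p$ and $|\SH|$ grow.

\subsection{A Regularized Estimator}\label{sec:est}

Let $1\le s\le p$. Write $\M_{p,s}$ for the models whose vectors $b_j,\lambda_j$ are all supported on a common set $A$ of $s$ predictors. We observe $n\ge2$ independent pairs $(x_i,y_i)$, with log-likelihood $\ell(G)=\sum_i\log f_G(y_i\mid x_i)$.

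For each such $A$ and each $H\subset A$, consider the models supported on $A$ with $\SH=H$. Choose among them a maximal family whose parameter vectors are $1/(sn^2)$-separated in the maximum norm. Let $\mathcal N$ be the union of these finite families, put $\Lambda=\log(n|\mathcal N|)$, and define
\begin{equation}\label{eq:est}
\widehat G\in\arg\min\Big\{|\SH(G)|:\ G\in\mathcal N,\ \ell(G)\ge\max_{\mathcal N}\ell-\Lambda\Big\},
\qquad \widehat{\mathcal S}_H=\SH(\widehat G).
\end{equation}
This is an $\ell_0$ counterpart of the penalty that \citet{li} place on cluster-specific effects. We write $\epsilon_n=\{s\log(np)/n\}^{1/2}$.

\section{Theoretical Properties}

We use two standing conditions.

\begin{condition}[Design]\label{c:design}
For some $\kappa\in(0,1)$, the predictors can be partitioned into at most $1/\kappa$ classes with the following property. For each class there is a $\sigma$-field $\mathcal F$ that determines all predictors outside the class, and given which the predictors in the class are independent with variances at least $\kappa$.
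\end{condition}

Condition~\ref{c:design} allows binary, ordinal and continuous predictors. Subject to the variance bound, it covers independent predictors, predictors that are independent given a latent ancestry or hidden Markov chain, and Markov random fields of bounded degree.

\begin{condition}[Outcome family]\label{c:kernel}
There is a positive probability density $g_0$ such that $(\eta,\sigma)\mapsto g(\cdot\mid\eta,\sigma)$ is real analytic on a neighborhood of $J\times J'$, as a map into the Hilbert space $\Hs$ with norm $\|f\|_\Hs^2=\int f^2/g_0\,d\nu$.
\end{condition}

Unless stated otherwise, the positive constants $c,C,K,K'$ depend only on $m,g,J,J',R$ and $\kappa$. They never depend on $n$, $p$, $s$ or the models being compared.

\begin{theorem}[Interpolation]\label{thm:interp}
Assume Conditions \ref{c:design} and \ref{c:kernel}. Let $G,G'\in\M_p$, $r\ge1$ and $\alpha\in(0,1)$. There are a set $T$ of at most $Cr^2/\alpha^2$ predictors and a set $\mathcal X\subset[0,1]^p$ with $P(x\in\mathcal X)\ge1-\alpha$ such that
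\[
\|f_G(\cdot\mid x')-f_{G'}(\cdot\mid x')\|_1\le\frac C\alpha\,D(G,G')
\]
whenever $x\in\mathcal X$, $x'\in[0,1]^p$, $x'_T=x_T$ and $\|x'-x\|_1\le r$.
\end{theorem}

The point $x'$ need not belong to the support of the design. In particular, any $r$ predictors outside $T$ may range over a solid cube. The exceptional set $T$ depends on the pair $G,G'$.

To apply the theorem, consider models in $\M_1$, with one predictor $u\in[0,1]$, and write
$D_*(G,G')=\sup_u\|f_G(\cdot\mid u)-f_{G'}(\cdot\mid u)\|_1$. Define
\[
\omega(t)=\max\{h_1(G'):\ G,G'\in\M_1,\ h_1(G)=0,\ D_*(G,G')\le t\}.
\]

\begin{condition}[One continuous predictor reveals heterogeneity]\label{c:one}
$\omega(0)=0$.
\end{condition}

\begin{theorem}[Pursuit without Separation]\label{thm:pursuit}
Assume Conditions \ref{c:design} and \ref{c:kernel}. If Condition \ref{c:one} fails, then for every $p$ there are models with $D(G,G')=0$, $\SH(G)=\emptyset$ and $|\SH(G')|=p$. If it holds, then $\omega(t)\asymp t^\gamma$ on $(0,1]$ for a rational $\gamma\in(0,1]$, and the following statements are true.
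\begin{enumerate}
\item[(a)] For any $G,G'\in\M_p$ there is a set $T$ with $|T|\le K$ such that, for $k\notin T$, if one of $h_k(G),h_k(G')$ is zero then the other is at most $C\,D(G,G')^\gamma$. In particular, $D(G,G')=0$ implies $|\SH(G)\triangle\SH(G')|\le K$.
\item[(b)] If $G\in\M_{p,s}$ and $h_k(G)\ge C\epsilon_n^\gamma$ for every $k\in\SH(G)$, then
\[
P_G\{|\widehat{\mathcal S}_H\triangle\SH(G)|\le2K\}\ge1-C/n .
\]
\item[(c)] Suppose also that $g(\cdot\mid\eta,\sigma)\ge cg_0$ on $J\times J'$. Let $M\ge0$ be an integer with $2M+1\le s$. For every selection procedure there is $G\in\M_{p,s}$, all of whose sources satisfy $h_k(G)\ge c\,n^{-\gamma/2}/(2M+1)$, under which the procedure makes more than $M$ errors with probability at least $1/3$.
\end{enumerate}
\end{theorem}

For fixed $s\ge 4K+1$ and $p$ polynomial in $n$, parts (b) and (c) match up to a logarithmic factor. The exponent does not depend on the design, so binary predictors attain the same power of $n$ as continuous ones.

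We next remove the exceptions. The following condition again concerns only one continuous predictor.

\begin{condition}[Regularity with one continuous predictor]\label{c:reg}
$R=0$, and every $G\in\M_1$ with positive weights and with slopes of distinct nonzero absolute values has two properties. First, $D_*(G,G')=0$ only if $G'$ is a relabelling of $G$. Second, no nonzero direction in the free parameters gives $f_G(\cdot\mid u)$ a zero derivative for all $u$.
\end{condition}

\begin{theorem}[Exact Recovery]\label{thm:exact}
Assume Conditions \ref{c:design}, \ref{c:kernel} and \ref{c:reg}. There is $K'$ such that the following holds for every $\Delta>0$, with constants $C_\Delta$ that may also depend on $\Delta$. Let $G\in\M_p$ have all weights at least $\Delta$. Suppose that each of the vectors $b_j$ and $b_j\pm b_l$, $j<l$, has more than $K'$ entries of absolute value at least $\Delta$.
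\begin{enumerate}
\item[(a)] Every $G'\in\M_p$ can be relabelled so that
\[
\max_j\big(|\pi_j-\pi_j'|+|\sigma_j-\sigma_j'|+\|b_j-b_j'\|_\infty\big)\le C_\Delta D(G,G').
\]
If $D(G,G')=0$, then $G'$ is a relabelling of $G$.
\item[(b)] If moreover $G\in\M_{p,s}$ and $h_k(G)\ge C_\Delta\epsilon_n$ for every $k\in\SH(G)$, then $\widehat{\mathcal S}_H=\SH(G)$ with probability at least $1-C/n$.
\end{enumerate}
\end{theorem}

Thus a sufficient number of sources of heterogeneity restores identifiability on a discrete design, including for the predictors in $T$.

All three theorems come from one inequality. \emph{Definable} refers to a fixed o-minimal expansion of the real field; the facts we use are listed in Section~\ref{app:facts}. A set $Z$ \emph{cuts} a set $B$ if $B$ meets both $Z$ and its complement.

\begin{theorem}[Boundary Avoidance]\label{thm:cut}
Let $(Z_\theta)$ be a definable family of subsets of $\R^N$, and let $x\in[0,1]^p$ satisfy Condition \ref{c:design}. For any $v_0,v_1,\ldots,v_p\in\R^N$ and any integer $L\ge1$, there is $T\subset\{1,\ldots,p\}$ with $|T|\le NL$ such that, for all $\theta$ and all $r\ge1$,
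\[
P\Big(Z_\theta\text{ cuts }\Big\{v_0+\sum_{k=1}^px_kv_k+\sum_{k\notin T}u_kv_k:\ \|u\|_1\le r\Big\}\Big)\le\frac{Cr}{\sqrt L}.
\]
Here $C$ depends only on the family and on $\kappa$.
\end{theorem}

The order is sharp. For $N=1$, $p=2L$, $v_0=0$, $v_k=1$, fair binary predictors and $Z=[L,\infty)$, the probability is of order $\min(1,r/\sqrt L)$ for every admissible $T$.

\section{Applications}

\subsection{Binary, Count and Normal Outcomes}

\begin{proposition}\label{prop:families}
Condition \ref{c:kernel} holds for the normal family, the Poisson and negative binomial families with log link, and the binomial family with logit or probit link. For the binomial and Poisson families one can take $g\ge cg_0$. Furthermore:
\begin{enumerate}
\item[(a)] Condition \ref{c:one} holds for every $R$ for normal, Poisson and negative binomial outcomes, and for binomial outcomes with at least $2m-1$ trials. It holds for a single binary outcome if $R=0$ and $J\subset(-\infty,0)$.
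\item[(b)] If $R=0$, Condition \ref{c:reg} holds for normal, Poisson, logistic and probit mixtures, with any $J$ and any number of trials.
\item[(c)] For Poisson mixtures with $R=0$, $\gamma=1/2$ for every $m$.
\end{enumerate}
\end{proposition}

Consider a cohort with one disease indicator per subject, genotypes satisfying Condition~\ref{c:design}, and $m$ latent subtypes with constant proportions. The restriction $J\subset(-\infty,0)$ says that the risk is below one half in each subtype. It excludes pairs of components with opposite linear predictors, whose equal mixture is constant even on a continuous design. Under this restriction, Theorem~\ref{thm:pursuit} identifies the variants with subtype-specific effects up to $K$ exceptions, however many variants are studied. Theorem~\ref{thm:exact} identifies the entire model when the subtypes differ at enough variants, and it needs no restriction on the risks.

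\subsection{The o-Minimal Littlewood--Offord Problem}

Let $Z\subset\R^N$ be definable and contain no line segment. Let $v_1,\ldots,v_p$ be nonzero, and let $\xi_1,\ldots,\xi_p$ be independent random signs. Then
\[
P\Big(\sum_k\xi_kv_k\in Z\Big)\le C_Z\,p^{-1/2}.
\]
Indeed, we may assume $p>N$. Write $\xi_k=2x_k-1$ and apply Theorem~\ref{thm:cut} with $r=1$ and $L=\lfloor(p-1)/N\rfloor$. Some nonzero vector remains outside $T$, so the set in that theorem contains a segment and is cut whenever its center lies in $Z$. This gives the optimal order in the theorem of \citet{fox}.

\section{Discussion}

Under Conditions~\ref{c:design} and \ref{c:kernel}, discreteness of the design costs heterogeneity pursuit a bounded number of predictors and does not change the exponent $\gamma$. The same reduction applies to any inverse inequality that holds uniformly for a fixed number of continuous predictors.

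The results have limits. The constants $K$ and $K'$ come from a cell decomposition and are not explicit; Proposition~\ref{prop:hidden} shows only that $K\ge2m-2$ for binary designs. We have not computed $\gamma$ for binary outcomes, and we do not claim that the dependence on $s$ and $\log p$ is optimal. The estimator \eqref{eq:est} requires an exhaustive search. Theorems~\ref{thm:pursuit}(a) and \ref{thm:exact}(a) apply to any fitted model in $\M_p$, but we do not show that an EM algorithm finds a good one. Finally, Condition~\ref{c:design} excludes predictors that are functions of the others, such as interaction terms.

\appendix
\section*{Supplementary Materials}

\section{Proofs of the Main Theorems}

\subsection{Facts on Definable Sets}\label{app:facts}

A definable family is the family of fibers of one definable set. We use four published results.

\begin{enumerate}
\item[(F1)] Definable sets are Borel and are closed under Boolean operations and projections. The boundary of a definable subset of $\R^d$ has dimension less than $d$. A definable family can be partitioned into finitely many definable families whose nonempty fibers are $C^1$ submanifolds \citep[Chapters 3, 4 and 7]{vdd98}.
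\item[(F2)] A definable family can be partitioned into finitely many definable families in which any two points $w,w'$ of a fiber are joined, inside that fiber, by a curve of length at most $M_0|w-w'|$. The constant $M_0$ depends only on the ambient dimensions \citep{kurdyka,kp}.
\item[(F3)] The structure $\R_{\rm an}$ is o-minimal. In it, a function analytic near a compact semialgebraic set is definable on that set. A definable function that is positive on $(0,1)$ is asymptotic to $ct^\gamma$ as $t\downarrow0$, with $\gamma$ rational \citep{vdd86}.
\item[(F4)] If a set is given by finitely many analytic inequalities, then each point of its closure is the value at $t=0$ of an analytic arc that lies in the set for small $t>0$ \citep{loj}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:cut}}

\begin{lemma}\label{lem:flat}
Let $(W_\theta)$ be a definable family of subsets of $\R^d$ of dimension less than $d$, and let $\vartheta>0$. There are finitely many definable families $(W^i_\theta)$ and unit vectors $e_i$ such that $W_\theta=\bigcup_iW^i_\theta$ and
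\[
|\langle e_i,w-w'\rangle|\le\vartheta|w-w'|\qquad\text{for all $\theta$ and all }w,w'\in W^i_\theta .
\]
\end{lemma}

\begin{proof}
By (F1) we may assume that the fibers are $C^1$ submanifolds. Each has a unit normal at every point. Fix a finite $(\vartheta/M_0)$-net of the unit sphere. At every point, some $e$ in the net satisfies $|\langle e,\tau\rangle|\le(\vartheta/M_0)|\tau|$ for all vectors $\tau$ tangent to the fiber. Partition the family according to the first such $e$, which is a definable operation, and apply (F2) to each part.

Two points $w,w'$ in a resulting fiber are joined in it by a curve of length at most $M_0|w-w'|$. Its derivative in arc length is almost everywhere tangent to the original submanifold. Integrating along the curve gives the claim.
\end{proof}

The next lemma is a matrix form of the normalization of \citet{tyler} and \citet{forster}.

\begin{lemma}\label{lem:scale}
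For positive definite $d\times d$ matrices $Q_1,\ldots,Q_{L'}$, there is an invertible matrix $P$ such that
\[
\frac1{L'}\sum_l\frac{PQ_lP\trans}{\operatorname{tr}(PQ_lP\trans)}=\frac1dI_d .
\]
\end{lemma}

\begin{proof}
The function $\sum_l\log\operatorname{tr}(PQ_lP\trans)$ tends to infinity with $\|P\|$, so it attains a minimum on $\{\det P=1\}$. Differentiate along $e^{tH}P$ for symmetric $H$ of trace zero. The displayed average is orthogonal to every such $H$, so it is a multiple of $I_d$. Its trace is one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
\emph{Step 1: the exceptional set.} Choose disjoint index sets $B_1,\ldots,B_L\subset\{1,\ldots,p\}$ successively. At stage $l$, take from the vectors not yet chosen a basis of their span with maximal volume, and let $B_l$ be its index set. Put $T=\bigcup_lB_l$, so that $|T|\le NL$. By Cramer's rule, for every $l$, each $v_k$ with $k\notin T$ is a combination of $\{v_i:i\in B_l\}$ with coefficients in $[-1,1]$.

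If $v_k=0$ for all $k\notin T$, the set in the theorem is a point and is never cut. Otherwise the spans of the $L$ bases are nested and nonzero. Hence $L'\ge L/N$ of the bases span the same space $V$, of dimension $d\ge1$, and $V$ contains every $v_k$ with $k\notin T$. From now on $l$ ranges over these $L'$ bases.

\emph{Step 2: a Euclidean structure.} Apply Lemma~\ref{lem:scale} to $Q_l=\sum_{k\in B_l}v_kv_k\trans$, written in any coordinates on $V$. We obtain a linear isomorphism $\iota:\R^d\to V$ such that the vectors $\bar v_k=\iota^{-1}v_k$ and the numbers $s_l^2=\sum_{k\in B_l}|\bar v_k|^2$ satisfy
\begin{equation}\label{eq:iso}
\frac1{L'}\sum_l s_l^{-2}\sum_{k\in B_l}\langle e,\bar v_k\rangle^2=\frac1d
\qquad\text{for every unit vector }e.
\end{equation}
By Step 1,
\begin{equation}\label{eq:rho}
0<\rho:=\max_{k\notin T}|\bar v_k|\le\sqrt d\,s_l\qquad\text{for every }l.
\end{equation}

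\emph{Step 3: flat pieces.} Write $v_0+\sum_kx_kv_k=z_0+\iota w$, where $w=\sum_l\sum_{k\in B_l}x_k\bar v_k$. The vector $z_0$ depends only on predictors outside the $L'$ bases. Let $W$ be the boundary in $\R^d$ of $\{w':z_0+\iota w'\in Z_\theta\}$.

As $\theta$, $z_0$ and $\iota$ range over all values, including all $N\times d$ matrices $\iota$, these boundaries form one definable family. Apply Lemma~\ref{lem:flat} to it with $\vartheta=\sqrt\kappa/(4d)$. The number of pieces $W^i$ and their directions $e_i$ then depend only on the original family, $d$ and $\kappa$.

The set in the theorem lies in the image under $w'\mapsto z_0+\iota w'$ of the closed ball of radius $r\rho$ about $w$. If the set is cut, this connected ball meets $W$. It therefore suffices to bound, for one piece $W^i$ with direction $e$, the probability of the event $\mathcal E$ that the ball meets $W^i$.

\emph{Step 4: transversal predictors.} The terms averaged in \eqref{eq:iso} lie in $[0,1]$. Thus at least $L'/(2d)$ of them are at least $1/(2d)$. From each corresponding basis choose one index $k$ with
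\begin{equation}\label{eq:trans}
|\langle e,\bar v_k\rangle|\ge s_{l(k)}/(2d),
\end{equation}
where $l(k)$ denotes its basis. One class of Condition~\ref{c:design} contains a set $S$ of these indices with $|S|\ge\kappa L/(2N^2)$. The set $S$ is not random.

Condition on the $\sigma$-field of that class and on all predictors outside $S$. This fixes $z_0$ and $W^i$, and leaves the $x_k$, $k\in S$, independent with variances at least $\kappa$. Generate each of them by drawing two independent copies and selecting one with a fair coin. Call $k$ \emph{active} if its copies differ by at least $\sqrt\kappa$. Their squared difference is at most one and has mean at least $2\kappa$, so $k$ is active with probability at least $\kappa$. By Chebyshev's inequality, the number $n_a$ of active indices is at least $\kappa|S|/2$, except with probability at most $4/(\kappa|S|)$.

Condition further on all copies and on the inactive coins. Encode the active coins by the subset of indices at which the selected copy gives the larger value of $x_k\langle e,\bar v_k\rangle$. This subset is uniformly distributed.

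\emph{Step 5: chains are short.} Suppose that two subsets $U\subset U'$ both produce $\mathcal E$. Let $\zeta$ be the value of $w$ at $U'$ minus its value at $U$, and put $\bar s=\sum_{k\in U'\setminus U}s_{l(k)}$. By \eqref{eq:trans},
\[
|\zeta|\le\bar s,\qquad \langle e,\zeta\rangle\ge\frac{\sqrt\kappa}{2d}\,\bar s=2\vartheta\bar s .
\]
On the other hand, $\zeta$ is within $2r\rho$ of a difference of two points of $W^i$. Lemma~\ref{lem:flat} gives
\[
\langle e,\zeta\rangle\le\vartheta(\bar s+2r\rho)+2r\rho\le\vartheta\bar s+4r\rho .
\]
Thus $\bar s\le4r\rho/\vartheta$, and \eqref{eq:rho} yields $|U'\setminus U|\le4\sqrt d\,r/\vartheta$.

Every maximal chain of subsets therefore contains at most $Cr$ subsets that produce $\mathcal E$. A uniform maximal chain contains any given subset with probability at least $\binom{n_a}{\lfloor n_a/2\rfloor}^{-1}$. Hence the conditional probability of $\mathcal E$ is at most
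\[
Cr\binom{n_a}{\lfloor n_a/2\rfloor}2^{-n_a}\le\frac{Cr}{\sqrt{n_a}} .
\]
Together with Step 4 this gives $P(\mathcal E)\le Cr/\sqrt L$. Summing over the pieces completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:interp}}

\begin{lemma}\label{lem:norm}
Under Condition \ref{c:kernel}, every $f=\sum_{j=1}^{2m}c_jg(\cdot\mid\eta_j,\sigma_j)$ with real $c_j$ and $(\eta_j,\sigma_j)\in J\times J'$ satisfies $\|f\|_1\le\|f\|_\Hs\le C\|f\|_1$.
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. For the second, we may assume $|c_j|\le1$ and write $f=\Psi(\theta)$, where $\theta$ lies in a compact box and $\Psi$ is analytic into $\Hs$. Let $Af$ be the Fourier transform of the measure $f\,d\nu$, viewed in $L^2$ of the standard normal law. Then $A$ is injective and $\|Af\|\le\|f\|_1$. It suffices to prove $\|\Psi\|_\Hs\le C\|A\Psi\|$.

If this fails, the set of $(\theta,\tau)$ with $\theta$ in the box and $\|A\Psi(\theta)\|^2<\tau\|\Psi(\theta)\|_\Hs^2$ has a closure point with $\tau=0$. By (F4), some analytic arc $(\theta(t),\tau(t))$ with $\tau(0)=0$ lies in the set for small $t>0$. Along it $\Psi$ is not identically zero, so $\Psi(\theta(t))=t^qf_*+O(t^{q+1})$ for an integer $q\ge0$ and some $f_*\ne0$ in $\Hs$. The ratio $\|A\Psi\|^2/\|\Psi\|_\Hs^2$ then tends to $\|Af_*\|^2/\|f_*\|_\Hs^2>0$. This contradicts $\tau(t)\to0$.
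\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
Collect the $N=4m$ numbers $a_j+b_j\trans x$, $a_j'+(b_j')\trans x$, $\lambda_j\trans x$ and $(\lambda_j')\trans x$ into $z(x)=v_0+\sum_kx_kv_k$. For $x\in[0,1]^p$ this vector lies in the box $\mathcal B=J^{2m}\times[-R,R]^{2m}$. By \eqref{eq:model},
\[
\|f_G(\cdot\mid x)-f_{G'}(\cdot\mid x)\|_\Hs^2=\Phi(z(x);\pi,\sigma,\pi',\sigma')
\]
for an analytic function $\Phi$ that does not depend on $p$. By (F3), the sets $Z=\{z\in\mathcal B:\Phi>t^2\}$, indexed by $(\pi,\sigma,\pi',\sigma',t)$, form a definable family.

By Lemma~\ref{lem:norm} and Markov's inequality, $P\{z(x)\in Z\}\le\alpha/2$ for $t=CD(G,G')/\alpha$. This also holds when $D(G,G')=0$. Apply Theorem~\ref{thm:cut} with $L$ of order $r^2/\alpha^2$, large enough that a cut has probability at most $\alpha/2$. Let $\mathcal X$ be the set of $x$ for which $z(x)\notin Z$ and no cut occurs. For $x\in\mathcal X$ and $x'$ as in the statement, $z(x')$ lies in $\mathcal B\setminus Z$. The two densities at $x'$ are thus within $t$ in $\Hs$, and hence in $L^1$.
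\end{proof}

\subsection{Proof of Theorem \ref{thm:pursuit}}

We begin with a standard likelihood bound; compare \citet{barron}.

\begin{lemma}\label{lem:lik}
Assume Condition \ref{c:kernel} and let $G\in\M_{p,s}$. With probability at least $1-C/n$, we have $D(\widehat G,G)\le C\epsilon_n$ and $|\widehat{\mathcal S}_H|\le|\SH(G)|$.
\end{lemma}

\begin{proof}
A volume bound gives $|\mathcal N|\le(2p)^s(Csn^2)^{m(2s+3)}$, so $\Lambda\le Cn\epsilon_n^2$. Some $G^\circ\in\mathcal N$ has the same sources as $G$, is supported on the same $s$ predictors, and has parameters within $1/(sn^2)$ of those of $G$. The density \eqref{eq:model} is Lipschitz into $L^1$ in the weights, dispersions and linear predictors. Hence $D(G,G^\circ)\le C/n^2$, and at a cost $C/n$ in probability we may suppose that the data come from $G^\circ$.

For $G'\in\mathcal N$, Markov's inequality applied to the likelihood ratio and to its square root gives
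\[
P\{\ell(G')-\ell(G^\circ)>\Lambda\}\le e^{-\Lambda},\qquad
P\{\ell(G')-\ell(G^\circ)\ge-\Lambda\}\le e^{\Lambda/2-nD(G',G^\circ)^2/8}.
\]
Here we used that the Hellinger affinity is at most $(1-D^2/4)^{1/2}$. By union bounds, with probability at least $1-2/n$, the model $G^\circ$ is feasible in \eqref{eq:est} and every feasible $G'$ has $D(G',G^\circ)^2\le12\Lambda/n$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pursuit}]
For $q\le p$, define the \emph{$q$-fold lift} of a model in $\M_1$ by substituting $u=(x_1+\cdots+x_q)/q$. The lift belongs to $\M_{p,q}$. Its heterogeneity is $h_1/q$ for each of the first $q$ predictors and zero for the others. The distance $D$ between two lifts is at most the distance $D_*$ between the original models. If Condition~\ref{c:one} fails, the $p$-fold lifts of a pair attaining $\omega(0)$ prove the first assertion.

Now assume Condition~\ref{c:one}. Define $\omega_\Hs$ like $\omega$, with the norm of $\Hs$ in place of the $L^1$ norm. It is nondecreasing, bounded and definable in $\R_{\rm an}$. Compactness of $\M_1$ gives $\omega_\Hs(t)\to0$ as $t\downarrow0$. Also $\omega_\Hs(t)\ge ct$ for small $t$: start from equal weights, zero slopes and intercepts at the midpoint of $J$, and perturb one slope. By (F3), $\omega_\Hs(t)\asymp t^\gamma$ on $(0,1]$ for a rational $\gamma\in(0,1]$. Lemma~\ref{lem:norm} gives the same for $\omega$. Since $\omega$ is bounded, $\omega(t)\le Ct^\gamma$ for all $t\ge0$.

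(a) Apply Theorem~\ref{thm:interp} with $r=1$ and $\alpha=1/2$, and fix $x\in\mathcal X$. For $k\notin T$, let $x_k$ range over $[0,1]$ with the other predictors fixed. This restricts $G$ and $G'$ to two models in $\M_1$, at distance $D_*\le CD(G,G')$. The restriction of $G$ has slopes $b_{jk}$, dispersions $\sigma_j$, and weights proportional to $\pi_j\exp(\sum_{l\ne k}\lambda_{jl}x_l)$. These weights are within a factor $e^{2R}$ of $\pi_j$. The heterogeneity of the restriction is therefore within a factor $e^R$ of $h_k(G)$, and likewise for $G'$. The bound on $\omega$ proves (a).

(b) Work on the event of Lemma~\ref{lem:lik} and apply (a) to $G$ and $\widehat G$. If the constant in the signal condition is large enough, then $\SH(G)\setminus\widehat{\mathcal S}_H\subset T$. So there are at most $K$ false negatives. Since $|\widehat{\mathcal S}_H|\le|\SH(G)|$, there are no more false positives than false negatives.

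(c) Take a pair attaining $\omega_\Hs(t)$ at $t=c_0/\sqrt n$, and form their $(2M+1)$-fold lifts. One has no sources. The other has $2M+1$ sources, each of heterogeneity at least $cn^{-\gamma/2}/(2M+1)$. Because $g\ge cg_0$, the chi-square divergence for one observation is at most $Ct^2$. For small $c_0$, the two laws of the sample are within $1/3$ in total variation. No set is within $M$ errors of both sets of sources, so the two failure probabilities sum to at least $2/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Constants in this proof may depend on $\Delta$, except for $K'$. Put $c_1=\Delta/(8m^2)$.

\emph{Step 1: one predictor.} Let $\mathcal K$ be the compact set of models in $\M_1$ with weights at least $\Delta$ whose absolute slopes are at least $c_1/2$ from each other and from zero. We claim that for $G_1\in\mathcal K$ and $G_1'\in\M_1$, after relabelling,
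\begin{equation}\label{eq:lip}
\|G_1-G_1'\|\le C\,D_*(G_1,G_1'),
\end{equation}
where the left side is the Euclidean distance between parameter vectors.

Otherwise there is a sequence of pairs along which the ratio of $D_*$ to the best relabelled distance tends to zero. Pass to a convergent subsequence. The limits have $D_*=0$, so they coincide after relabelling by Condition~\ref{c:reg}. Along a further subsequence the normalized parameter differences converge to a unit vector. By continuous differentiability, the derivative of the density in this direction vanishes for every $u$. This contradicts Condition~\ref{c:reg}.

\emph{Step 2: a separating direction.} Write $\delta=D(G,G')$. All quantities in (a) are bounded, so we may assume that $\delta$ is below a small constant. Apply Theorem~\ref{thm:interp} with $r=m^2$ and $\alpha=\kappa/3$, and let $K'$ be the resulting bound on $|T|$.

For each of the $m^2$ vectors $b_j$ and $b_j\pm b_l$, choose a coordinate outside $T$ at which its absolute value is at least $\Delta$. These coordinates form a set $I$ with $|I|\le m^2$. For $u$ uniform on $[1/4,3/4]^I$, each such vector $b$ satisfies $P(|b_I\trans u|<c_1)\le4c_1/\Delta=1/(2m^2)$. We can therefore fix $u$ so that the numbers $\beta_j=b_{jI}\trans u$ have absolute values at least $c_1$ from each other and from zero.

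\emph{Step 3: matching the clusters.} For $x\in\mathcal X$, restrict both models to the segment on which $x_I=tu$, $t\in[0,1]$, and the other predictors keep their values. The restriction of $G$ lies in $\mathcal K$, and Theorem~\ref{thm:interp} gives $D_*\le C\delta$. By \eqref{eq:lip}, after relabelling, the weights, dispersions and slopes of the two restrictions agree to within $C\delta$, and
\begin{equation}\label{eq:int}
\Big|a_j-a_j'+\sum_{k\notin I}(b_{jk}-b_{jk}')x_k\Big|\le C\delta .
\end{equation}
The slopes of the restrictions do not depend on $x$, and the $\beta_j$ are $c_1$-separated. For small $\delta$ the relabelling is thus the same for all $x\in\mathcal X$.

\emph{Step 4: individual coefficients.} Let $k\in I$, and increase $u_k$ by $\tau=\min\{1/4,c_1/(8|J|)\}$. Since all regression slopes are bounded by $|J|$, every slope of either restriction moves by at most $c_1/8$. The restriction of $G$ remains in $\mathcal K$, and for small $\delta$ the relabelling in \eqref{eq:lip} is unchanged. Subtracting the two slope bounds gives $\tau|b_{jk}-b_{jk}'|\le C\delta$.

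Let $k\notin I$; this includes all $k\in T$. Draw $x$ from the design, and form $\tilde x$ by resampling its $k$th coordinate given the $\sigma$-field of its class and the other predictors. Both vectors have the law of the design, and $|x_k-\tilde x_k|\ge\sqrt\kappa$ with probability at least $\kappa$. Since $\kappa>2\alpha$, some such pair has both members in $\mathcal X$. Subtracting \eqref{eq:int} at these two points gives $\sqrt\kappa\,|b_{jk}-b_{jk}'|\le C\delta$.

This proves the inequality in (a). If $\delta=0$, then \eqref{eq:int} also gives $a_j=a_j'$.

\emph{Step 5: selection.} Work on the event of Lemma~\ref{lem:lik}. If $\SH(G)$ is empty, so is $\widehat{\mathcal S}_H$. Otherwise, since heterogeneities are bounded, the signal condition with a large constant forces $\epsilon_n$ to be small. By (a), all weights of $\widehat G$ are then positive, and its effects are within $C\epsilon_n$ of the true $\phi_{jk}$. Hence $h_k(\widehat G)=0$ implies $h_k(G)\le C\epsilon_n$. It follows that $\SH(G)\subset\widehat{\mathcal S}_H$, and the bound on $|\widehat{\mathcal S}_H|$ gives equality.
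\end{proof}

\section{Verification of the Conditions}

\begin{proof}[Proof of Proposition \ref{prop:families}]
\emph{Analyticity.} For the binomial family take $g_0$ uniform. For the Poisson family take the Poisson density with mean $e^{\min J}$. In both cases $g\ge cg_0$. For the normal and negative binomial families take $g_0(y)\propto(1+|y|)^{-2}$.

In each case $g(y\mid\cdot)$ extends holomorphically to a complex neighborhood of $J\times J'$ that does not depend on $y$. On a small enough neighborhood its modulus is at most $C^{y+1}/y!$ for the Poisson family, and at most $Ce^{-c|y|}$ for the others. The extension is bounded in $\Hs$ and pointwise holomorphic, hence holomorphic as a map into the complexification of $\Hs$.

\emph{Families with identifiable mixtures.} Mixtures of at most $m$ normal, Poisson or negative binomial laws are identifiable, as are those of binomial laws with at least $2m-1$ trials \citep{teicher61,teicher63,ys}. Suppose that $D_*(G,G')=0$. Choose $u$ at which distinct linear predictors of the two models take distinct values. Identifiability at this $u$ shows that the same triples $(a,b,\sigma)$ carry positive weight in $G$ and $G'$, with equal weights if $R=0$. This gives Condition~\ref{c:one} and the first part of Condition~\ref{c:reg}.

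For normal and Poisson components with distinct parameters, the densities and their first derivatives are linearly independent \citep[Proposition 3.1]{do}. If a direction $(\dot\pi,\dot a,\dot b,\dot\sigma)$ gives a zero derivative, then $\dot\pi_j=\dot\sigma_j=0$ and $\dot a_j+\dot b_ju=0$ for all but finitely many $u$. The direction is therefore zero.

\emph{Binary outcomes.} Let $F$ be the logistic or the standard normal distribution function. Suppose that $b_j\ne0$ and that no two pairs $(a_j,b_j)$ agree up to a common sign. We claim that a relation with real coefficients
\begin{equation}\label{eq:rel}
A_0+\sum_j\{A_jF(a_j+b_ju)+(B_j+C_ju)F'(a_j+b_ju)\}=0,\qquad u\in[0,1],
\end{equation}
must be trivial.

For the logistic link we compare poles, as in \citet{fefferman}. The relation extends meromorphically to the complex plane. Among terms with a nonzero coefficient, choose one with the largest $|b_j|$. No other such term has a pole at $u_0=(\mathrm i\pi-a_j)/b_j$. The double pole gives $B_j+C_ju_0=0$, so $B_j=C_j=0$ because $u_0$ is not real. The simple pole then gives $A_j=0$, a contradiction.

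For the probit link, extend \eqref{eq:rel} to $\R$ and differentiate. The result is a sum of the functions $F'(a_j+b_ju)$ multiplied by the polynomials $A_jb_j+C_j-b_j(a_j+b_ju)(B_j+C_ju)$. The Gaussian exponents have nonconstant differences, so comparison as $u\to\infty$ shows that each polynomial vanishes. Hence $C_j=B_j=A_j=0$, and the claim follows.

Now let $R=0$. If $J\subset(-\infty,0)$, all intercepts are negative, so two pairs that agree up to sign are equal. By the claim, two models with $D_*=0$ give the same weight to every pair with $b\ne0$. They have the same slope distribution, which proves Condition~\ref{c:one}.

For general $J$, let $G$ be as in Condition~\ref{c:reg} and let $D_*(G,G')=0$. The identity $F(-z)=1-F(z)$ and the claim force $G'$ to have a component in each of the $m$ classes $\{\pm(a_j,b_j)\}$, and so exactly one in each. Comparing coefficients, positivity of the weights fixes the signs and shows that the weights agree. The second part of Condition~\ref{c:reg} follows directly from the claim. These arguments use only the conditional mean, so they apply for any number of trials.

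\emph{The Poisson exponent.} With $R=0$, the conditional mean $\mu(u)=\sum_j\pi_je^{a_j+b_ju}$ is a bounded linear functional of the density in $\Hs$. Moreover,
\[
\mu(0)\mu(1)-\mu(1/2)^2=\sum_{j<l}\pi_j\pi_le^{a_j+a_l}\big(e^{b_j/2}-e^{b_l/2}\big)^2\asymp h_1^2 .
\]
With Lemma~\ref{lem:norm}, this gives $\omega(t)\le C\sqrt t$. Conversely, two equally weighted components with slopes $\pm\tau$ and a common intercept at the midpoint of $J$ are within $O(\tau^2)$ of the model with zero slopes. Thus $\gamma=1/2$.
\end{proof}

\end{document}
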